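\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\nnz}{\operatorname{nnz}}

\title{A Two-Sided Greedy Block Gauss-Seidel Method and a Square-Root Law for Least Squares Problems with Outlying Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A greedy block method for least squares updates few coordinates in each step, but it usually reads the whole matrix to find them. We determine what deterministic block methods can gain when these accesses are counted. Let $A\in\R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n\ge\mu>0$, let $\kappa\ge1$, and let $\Delta\ge\sum_i\max\{0,\ln(\sigma_i/(\kappa\mu))\}$ measure the outlying singular values. Put $\ell=\ln(1/\varepsilon)\ge1$, and let $n$ exceed a constant multiple of $\kappa\ell+\Delta$. Given these parameters, a deterministic greedy block method acting on both rows and columns reaches $\|A(x-x_\star)\|_2\le\varepsilon\|b\|_2$, in exact arithmetic, with
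$O(\kappa\ell+\sqrt{\kappa\ell\Delta})$ passes over $A$ and $O((m+n)(\kappa\ell+\Delta)^2)$ further operations. So for fixed $\kappa$ and $\varepsilon$, $k$ outliers of polynomial size cost about $\sqrt k$ passes, whereas Krylov methods need order $k$ in the worst case. For $\kappa\ge4$ and $\ell\ge10$, we prove that this number of passes is optimal up to a constant factor among all deterministic methods that access $A$ only through at most $n/10$ block row or block column products and small block solves.
\end{abstract}

\noindent\textbf{Key words.} greedy block Gauss-Seidel method, least squares, outlying singular values, deterministic algorithm, lower bound

\medskip
\noindent\textbf{AMS subject classifications.} 65F10, 65F20, 65Y20

\section{Introduction}\label{sec1}
Large linear least squares problems are often solved by iterations that use only a few rows or columns of the matrix $A\in\R^{m\times n}$ at a time. A basic example is the block Gauss-Seidel step
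\[
x_{i+1}=x_i+I_{\J}A_{\J}^{\dagger}(b-Ax_i),
\]
where $A_\J$ and $I_\J$ consist of the columns of $A$ and of the identity indexed by $\J$. Leventhal and Lewis \cite{LL} analyzed the choice of one random column, and Bai and Wu \cite{BW} restricted this choice to columns with a large gradient entry. Li and Zhang \cite{LZ} took all such columns at once. This gave the deterministic greedy block Gauss-Seidel (GBGS) method and its pseudoinverse-free version (PGBGS). Related block rules appear in \cite{NZ,NLS}.

These greedy rules need the vector $A^T(b-Ax_i)$. Unless $A^TA$ is available, computing it takes a full pass over $A$, which is comparable to a step of the conjugate gradient method for the normal equations (CGLS). The flop comparison in \cite{LZ} covers the update rules only. It is therefore natural to ask whether a deterministic greedy block method can beat Krylov methods once the selection is paid for, and by how much.

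Matrices with outlying singular values are the standard test for such a gain. Suppose that all but $k$ singular values are at most $\kappa\sigma_{\min}(A)$, and put $\ell=\ln(1/\varepsilon)$. CGLS reaches accuracy $\varepsilon$ in $O(\kappa\ell+k)$ passes \cite{AL}; see \cite{NY,DEM} for lower bounds on methods that use full matrix-vector products. Derezi\'nski and Yang \cite{DY} showed that random blocks avoid the $k$ extra passes. This was developed further in \cite{DLNR,LR}, and Derezi\'nski and Sidford \cite{DS} reached $\widetilde O(\nnz(A)+n^2\kappa+k^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. All of these faster solvers are randomized.

In this paper we settle the question for deterministic methods that work with blocks of rows and columns. We measure the outliers by the sum $\Delta$ of their logarithms, defined in \eqref{eq:class}; for $k$ outliers one can take $\Delta=k\ln(\sigma_{\max}/\sigma_{\min})$. The answer is
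\begin{equation}\label{eq:Phi}
\Phi=\kappa\ell+\sqrt{\kappa\ell\Delta}.
\end{equation}
First, we give a two-sided greedy block Gauss-Seidel (TGBGS) method. If $\Phi\le n$ and the spectral parameters are known, it uses $O(\Phi)$ passes. It can be run in
\[
O\big(\nnz(A)\,\Phi+(m+n)(\kappa\ell+\Delta)^2\big)
\]
arithmetic operations. The matrix need only have full column rank, and the system may be inconsistent. We know of no earlier deterministic bound of this form, for general $A$, in which the factor multiplying $\nnz(A)$ is sublinear in $k$. Second, for $\kappa\ge4$, $\ell\ge10$ and $n\ge5\Phi$, we prove that every deterministic method making at most $n/10$ block operations, in the sense of Definition~\ref{def:call}, needs $\Omega(\Phi)$ passes.

Several ingredients have predecessors. The augmented system is that of Bj\"orck \cite{Bj}, and Galerkin methods for the identity plus a skew-symmetric matrix were studied by Widlund \cite{Wi}. Rows and columns are used together in the extended Kaczmarz method \cite{ZF} and, for matrices of exactly low rank, in the deterministic solver of Mulders and Storjohann \cite{MS}. Pieces of the residual serve as search directions in enlarged and multipreconditioned Krylov methods \cite{GMN,Sp}. Arguments in which a step either makes progress or exposes part of the matrix occur in \cite{Sp,KOS}, and determinant estimates for conjugate gradients in \cite{Ka}. The lower bound uses a resisting oracle \cite{NY,WS}. The new points are to charge each cheap greedy step to a Galerkin determinant, and to build an oracle that resists row and column access at the same time.

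Section~\ref{sec2} contains notation, the cost model and a lemma on Galerkin solutions. The TGBGS method and its convergence theorem are in Section~\ref{sec3}, and the lower bound is in Section~\ref{sec4}. Section~\ref{sec5} discusses consequences and limitations.

\section{Notation and preliminaries}\label{sec2}
We write $z^{(j)}$ for the $j$th entry of a vector, $A_{(j)}$ for the $j$th column of $A$, and $\nnz(A)$ for the number of nonzero entries. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_{A^TA}=\|Ax\|$, and $\sigma_1(G)\ge\sigma_2(G)\ge\cdots$ are the singular values of $G$. Arithmetic is exact throughout.

We consider $\min_x\|b-Ax\|^2$, where $A\in\R^{m\times n}$ has full column rank, and denote the solution by $x_\star=A^\dagger b$. The numbers $\mu>0$, $\kappa\ge1$ and $\Delta\ge0$ satisfy
\begin{equation}\label{eq:class}
\sigma_n(A)\ge\mu,\qquad \sum_{i=1}^n\max\Big\{0,\ \ln\frac{\sigma_i(A)}{\kappa\mu}\Big\}\le\Delta .
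\end{equation}
We call $x$ an \emph{$\varepsilon$-solution} if $\|x-x_\star\|_{A^TA}\le\varepsilon\|b\|$.

For comparison, Algorithm~\ref{alg1} recalls the method of \cite{LZ}. The PGBGS method replaces its last step by a move along the diagonally scaled restriction of $g$ to $\J$.

\begin{algorithm}[ht]
\caption{The GBGS method \cite{LZ}}\label{alg1}
\begin{algorithmic}
\STATE Input: $A$, $b$, $\theta\in[0,1]$, $L$, $x_0$. \quad Output: $x_L$.
\FOR{$i=0,1,\dots,L-1$}
\STATE Compute $g=A^T(b-Ax_i)$ and $\eta_j=|g^{(j)}|^2/\|A_{(j)}\|^2$ for $1\le j\le n$.
\STATE Set $\J=\{j:\ \eta_j\ge\theta\max_{j'}\eta_{j'}+(1-\theta)\|g\|^2/\|A\|_F^2\}$.
\STATE Set $x_{i+1}=x_i+I_\J A_\J^\dagger(b-Ax_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We count accesses to $A$ as follows.

\begin{definition}\label{def:call}
A \emph{call} names a block $\J$ of columns or of rows, with corresponding submatrix $C$, and a vector $v$. It returns $Cv$ or $C^Tv$, as requested. If $|\J|\le n/200$, the call is \emph{small}, and it may request $C^\dagger v$ instead. A column call costs $|\J|/n$ \emph{passes} and a row call costs $|\J|/m$ passes. A \emph{deterministic block method} is a deterministic algorithm that receives $b$, the dimensions and $\mu,\kappa,\Delta,\varepsilon$, and learns about $A$ only through adaptively chosen calls. Its other computations are unrestricted.
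\end{definition}

With $n$ single-column calls a method can copy $A$ in one pass. So a lower bound on passes must restrict the number of calls, and the limit $n/10$ used in Section~\ref{sec4} has the largest possible order.

Now let $M=I+K$ with $K^T=-K$, so that $z^TMz=\|z\|^2$ for all $z$. Let $\U$ be a subspace with orthonormal basis $U$. The matrix $U^TMU$ is nonsingular, and we set
\[
G(\U,f)=U(U^TMU)^{-1}U^Tf,\qquad \det\U=\det(U^TMU),
\]
with $G(\{0\},f)=0$ and $\det\{0\}=1$. Thus the \emph{Galerkin solution} $z=G(\U,f)$ is the unique $z\in\U$ with $f-Mz\perp\U$. The next lemma shows that a large residual forces a large increase of the determinant.

\begin{lemma}\label{lem:pivot}
Let $f\ne0$, $z=G(\U,f)$ and $\rho=f-Mz$. Let $v=I_\J I_\J^T\rho\ne0$ for some index set $\J$, and put $\U'=\U+\operatorname{span}\{v\}$. Then $\dim\U'=\dim\U+1$ and
\[
\frac{\det\U'}{\det\U}\ge\frac{\|v\|^2}{\|f\|^2}.
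\]
\end{lemma}

\begin{proof}
Since $\rho\perp\U$ and $v^T\rho=\|v\|^2>0$, we have $v\notin\U$. Let $u$ be the normalized projection of $v$ onto $\U^\perp$. Then $u^T\rho\ge v^T\rho/\|v\|=\|v\|$. Put $w=u-G(\U,Mu)$, so that $w-u\in\U$ and $Mw\perp\U$. The Schur complement formula gives
\[
\pi:=\frac{\det\U'}{\det\U}=u^TMw=w^TMw=\|w\|^2 .
\]
The vector $z'=z+(u^T\rho/\pi)w$ lies in $\U'$, and its residual is orthogonal to $\U$ and to $u$. Hence $z'=G(\U',f)$ and
\[
\|z'-z\|^2=(u^T\rho)^2/\pi\ge\|v\|^2/\pi .
\]
Every Galerkin solution satisfies $\|z\|^2=z^TMz=z^Tf$, that is, $\|z-f/2\|=\|f\|/2$. So $z$ and $z'$ lie on a sphere of diameter $\|f\|$, and $\|z'-z\|\le\|f\|$.
\end{proof}

\section{Two-sided greedy block Gauss-Seidel method}\label{sec3}
To make the greedy selection cheap, we treat the least squares residual as an additional unknown. Put $B=5A/\mu$ and
\[
M=\begin{pmatrix}I_m&B\\-B^T&I_n\end{pmatrix},\qquad
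\Pi=\begin{pmatrix}0&0\\0&I_n\end{pmatrix},\qquad
f_0=\begin{pmatrix}b\\0\end{pmatrix}.
\]
The last $n$ entries of the solution of $(M-\Pi)\zeta=f_0$ form the vector $\mu x_\star/5$. We solve this system by iterative refinement, each cycle of which is an approximate solve with $M$.

The first $m$ indices correspond to rows of $A$ and the last $n$ to columns. Give them positive weights $c_j$ with $\sum_jc_j=2$. The \emph{standard weights} are $1/m$ for a row and $1/n$ for a column. If $v$ is supported on $\J\subseteq\{1,\dots,m+n\}$, then $Mv$ is obtained from one row call and one column call. With the standard weights these cost $\sum_{j\in\J}c_j$ passes.

As in the PGBGS method, each block contributes one search direction. Unlike there, all directions are kept, together with their products with $M$. The whole residual is then known at every step without further access to $A$. This leads to Algorithm~\ref{alg2}.

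\begin{algorithm}[ht]
\caption{The TGBGS method}\label{alg2}
\begin{algorithmic}
\STATE Input: $A$, $b$, $\mu$, $\kappa$, $q\ge1$, number of cycles $L$, weights $c_j$.
\STATE Output: $x_L$, equal to $5/\mu$ times the last $n$ entries of $\zeta_L$.
\STATE Set $\U=\{0\}$ and $\zeta_0=0$.
\FOR{$i=0,1,\dots,L-1$}
\STATE Set $h=0$ and $s=0$.
\LOOP
\STATE Compute $z=G(\U,f_i)$ and $\rho=f_i-Mz$. If $\rho=0$, set $\bar z=z$ and leave the loop.
\IF{$\|\rho\|^2>18q\kappa\|f_i\|^2$}
\STATE Order the indices by decreasing $|\rho^{(j)}|^2/c_j$. Let $\J$ be the shortest initial segment with $\sum_{j\in\J}|\rho^{(j)}|^2\ge18\kappa\|f_i\|^2$. \hfill(\emph{greedy step})
\ELSE
\STATE Set $\nu=\|f_i\|^2/\|\rho\|^2$, $h\leftarrow h+\nu$ and $s\leftarrow s+\nu z$.
\STATE If $h\ge16$, set $\bar z=s/h$ and leave the loop.
\STATE Let $\J=\{1,\dots,m+n\}$. \hfill(\emph{full step})
\ENDIF
\STATE Set $v=I_\J I_\J^T\rho$, compute and store $Mv$, and set $\U\leftarrow\U+\operatorname{span}\{v\}$.
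\ENDLOOP
\STATE Set $\zeta_{i+1}=\zeta_i+\bar z$ and $f_{i+1}=f_i-(M-\Pi)\bar z$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The block of a greedy step exists because $q\ge1$. Apart from ties, it consists of the indices whose scaled residual exceeds a threshold, as in Algorithm~\ref{alg1}. By Lemma~\ref{lem:pivot}, every step increases $\dim\U$, so each loop ends. The space $\U$ is not reset between cycles.
\end{remark}

We now state the convergence theorem of the TGBGS method.

\begin{theorem}\label{thm:upper}
Let $A$ satisfy \eqref{eq:class}, and let $b\in\R^m$ be arbitrary. The output of Algorithm~\ref{alg2} satisfies
\begin{equation}\label{eq:error}
\|x_L-x_\star\|_{A^TA}\le2^{1-L}\|b\|.
\end{equation}
The total numbers $F$ of full steps and $P$ of greedy steps satisfy
\begin{equation}\label{eq:counts}
F\le288q\kappa L,\qquad P\le2\Delta+96\kappa L .
\end{equation}
With the standard weights and $q\le n$, the number of passes is at most
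\begin{equation}\label{eq:passes}
864q\kappa L+6\Delta/q .
\end{equation}
\end{theorem}

\begin{proof}
We first show that each cycle ends with
\begin{equation}\label{eq:inner}
\|\bar\rho\|\le\|f_i\|/4,\qquad\text{where }\bar\rho=f_i-M\bar z .
\end{equation}
This is clear if the loop is left with $\rho=0$. Otherwise let $\rho_1,\dots,\rho_r$ be the residuals for which the second branch was entered, and let $\nu_1,\dots,\nu_r$ be their weights. Each $\rho_a$ with $a<r$ is added to $\U$, and all later residuals are orthogonal to $\U$. So these residuals are mutually orthogonal. As in the classical relation between Galerkin and minimal residual iterates \cite{Br},
\[
\|\bar\rho\|^2=\frac1{h^2}\sum_{a=1}^r\nu_a^2\|\rho_a\|^2=\frac{\|f_i\|^2}{h}\le\frac{\|f_i\|^2}{16}.
\]

Next, $M^TM=\operatorname{diag}(I+BB^T,\,I+B^TB)$ and $\sigma_n(B)\ge5$. Hence $\|\Pi M^{-1}\|^2=\|(I+B^TB)^{-1}\|\le1/25$. From $f_{i+1}=\bar\rho+\Pi M^{-1}(f_i-\bar\rho)$ and \eqref{eq:inner} we obtain
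\[
\|f_{i+1}\|\le\Big(\frac14+\frac15\cdot\frac54\Big)\|f_i\|=\frac12\|f_i\| .
\]
Split $\zeta_L=(y;\xi)$ and $f_L=f_0-(M-\Pi)\zeta_L=(f';f'')$. Then $f'=b-y-B\xi$ and $f''=B^Ty$, so $B^T(b-B\xi)=B^Tf'+f''$. Multiplying by $(B^\dagger)^T$ and using $B\xi=Ax_L$ gives
\[
A(x_\star-x_L)=BB^\dagger f'+(B^\dagger)^Tf''.
\]
The norm of this vector is at most $2\|f_L\|$, which proves \eqref{eq:error}.

We turn to the step counts. A full step is taken only if $h<16$ after the update of $h$. So the weights $\nu$ of the full steps of one cycle sum to less than $16$. Each of them is at least $1/(18q\kappa)$, and the bound on $F$ follows.

The singular values of $M$ are the numbers $(1+25\sigma_j(A)^2/\mu^2)^{1/2}\le6\sigma_j(A)/\mu$, each taken twice, and $m-n$ ones. Also $\sigma_j(U^TMU)\le\sigma_j(M)$. By \eqref{eq:class}, the final space, which has dimension $F+P$, therefore satisfies
\begin{equation}\label{eq:det}
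\det\U\le(6\kappa)^{F+P}e^{2\Delta}.
\end{equation}
Let $\pi$ be the factor by which a step multiplies $\det\U$. For a greedy step, Lemma~\ref{lem:pivot} gives $\pi\ge18\kappa$, so that
\[
\ln\frac{\pi}{6\kappa}\ge\ln3>1 .
\]
For a full step it gives $\pi\ge1/\nu$, so that
\[
\ln\frac{\pi}{6\kappa}\ge-\ln(6\kappa\nu)\ge-6\kappa\nu .
\]
Summing over all steps and using \eqref{eq:det}, we find $P-96\kappa L\le2\Delta$. This proves \eqref{eq:counts}.

Finally, let $\J'$ be the block of a greedy step without its last index. By the ordering of the indices and the minimality of $\J$,
\[
\frac{\|\rho\|^2}{2}\sum_{j\in\J'}c_j\le\sum_{j\in\J'}|\rho^{(j)}|^2<18\kappa\|f_i\|^2<\frac{\|\rho\|^2}{q}.
\]
Therefore
\begin{equation}\label{eq:block}
\sum_{j\in\J'}c_j<2/q .
\end{equation}
With the standard weights the last index has weight at most $1/n\le1/q$. A greedy step thus costs at most $3/q$ passes, and a full step costs two. By \eqref{eq:counts}, $2F+3P/q$ is bounded by \eqref{eq:passes}.
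\end{proof}

Balancing the two terms of \eqref{eq:passes} gives the square-root law.

\begin{corollary}\label{cor:upper}
Let $A$ satisfy \eqref{eq:class}, let $\ell=\ln(1/\varepsilon)\ge1$, and suppose that $\Phi$ in \eqref{eq:Phi} is at most $n$. Take
\[
L=\lceil\log_2(2/\varepsilon)\rceil,\qquad q=1+\sqrt{\Delta/(\kappa\ell)} .
\]
With the standard weights, Algorithm~\ref{alg2} finds an $\varepsilon$-solution using $O(\Phi)$ passes, $O(\kappa\ell+\Delta)$ calls and $O((m+n)(\kappa\ell+\Delta)^2)$ further operations. If instead $c_j$ is proportional to one plus the number of nonzeros in the corresponding row or column, it finds an $\varepsilon$-solution in
\begin{equation}\label{eq:flops}
O\big(\nnz(A)\,\Phi+(m+n)(\kappa\ell+\Delta)^2\big)
\end{equation}
operations in total.
\end{corollary}

\begin{proof}
We have $L=O(\ell)$, $q\kappa\ell=\Phi$, $q\le n$ and $\Delta/q\le\Phi$. So Theorem~\ref{thm:upper} gives the accuracy, the number of passes, and $N:=F+P+L=O(\kappa\ell+\Delta)$. Each step makes at most two calls.

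We store $U$, $MU$ and $(U^TMU)^{-1}$. Given $v$ and $Mv$, Gram--Schmidt orthogonalization and bordering update them in $O((m+n)N)$ operations. The same bound covers the computation of $z$, $\rho$ and $f_{i+1}$. The block is found by weighted selection in $O(m+n)$ operations. There are at most $N$ executions of the loop body, which gives $O((m+n)N^2)$ operations outside the calls.

With the second choice of weights, \eqref{eq:block} shows that $Mv$ costs $O(\nnz(A)/q+m+n)$ operations in a greedy step. It costs $O(\nnz(A)+m+n)$ in a full step. Since $F+P/q=O(\Phi)$, we obtain \eqref{eq:flops}.
\end{proof}

\begin{remark}
Let $A$ be a dense $n\times n$ matrix with $\kappa=O(1)$ and $k\ge1$ outliers, and let $\sigma_1(A)/\mu$ and $1/\varepsilon$ be polynomial in $n$. Then \eqref{eq:flops} is
\[
O(n^2\sqrt k\,\log n+nk^2\log^2n),
\]
while the bound for CGLS is $O(n^2(k+\log n))$. The saving has a simple source. A Krylov method may spend a full pass on each outlier. Algorithm~\ref{alg2} spends $O(1/q)$ passes on each unit of $\Delta$, and in exchange treats the rest of the spectrum as if its condition number were $q\kappa$.
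\end{remark}

\section{Lower bound for deterministic block methods}\label{sec4}
We now show that no deterministic choice of blocks and directions improves on $\Phi$. The hard matrix contains a long chain of vectors, each link of which is placed in rows and columns that the method has not touched recently. A method with two-sided access can examine part of a chain vector as soon as that vector appears. To keep this part from shortening the chain, we attach a triangular matrix to it. The singular values of these triangular matrices decay like $1/j$, and this produces the square root.

For a subspace $\mathcal E\subseteq\R^n$, let $\mathcal E[\J]$ be the subspace of its vectors that vanish on $\J$. We write $a\wedge c=ac^T-ca^T$. Two lemmas are needed.

\begin{lemma}\label{lem:spread}
If $\dim\mathcal E\ge n/4$, then $\mathcal E$ contains a unit vector whose orthogonal projection onto $\mathcal E[\J]$ has squared norm at least $1/2$ for every $\J$ with $|\J|\le n/200$.
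\end{lemma}

\begin{proof}
Take a standard Gaussian vector in $\mathcal E$ and fix $\J$. Let $Y$ and $X$ be the squared norms of its projections onto $\mathcal E[\J]$ and onto the orthogonal complement of $\mathcal E[\J]$ in $\mathcal E$. They are independent chi-squared variables, and $X$ has $r\le n/200$ degrees of freedom. Hence
\[
\Pr(X>Y)\le\mathbb E\,e^{(X-Y)/4}=2^{r/2}(2/3)^{(\dim\mathcal E-r)/2}\le3^{n/400}(2/3)^{n/8}.
\]
There are at most $(200e)^{n/200}$ sets $\J$, and
$\frac{\ln3}{400}+\frac{\ln(200e)}{200}<0.035<\frac{\ln(3/2)}8$.
So with positive probability $X\le Y$ for all of them. Normalize such a vector.
\end{proof}

The second lemma includes an elementary case of the weak type estimate for triangular truncation \cite{GK}.

\begin{lemma}\label{lem:tri}
Let $\mathcal D^0\supseteq\dots\supseteq\mathcal D^r$ and $\mathcal P^0\supseteq\dots\supseteq\mathcal P^r$ be subspaces with $\mathcal D^0\perp\mathcal P^0$. Let $d^0\in\mathcal D^0$ and $p^0\in\mathcal P^0$ be unit vectors, with projections $d^s$ onto $\mathcal D^s$ and $p^s$ onto $\mathcal P^s$. Put
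\[
W=\sum_{s=1}^rp^{s-1}\wedge(d^{s-1}-d^s).
\]
Then $Wp^r=-\|p^r\|^2(d^0-d^r)$. Moreover $\|W\|\le1$, $\|W\|_F^2\le2$, and $\sigma_{2j+1}(W)\le1/j$ for all $j\ge1$.
\end{lemma}

\begin{proof}
The identity follows from $(p^{s-1})^Tp^r=\|p^r\|^2$ and $\mathcal D^0\perp\mathcal P^0$.

Set $d^{r+1}=d^r$ and $p^{r+1}=0$. For $1\le s\le r+1$, the vectors $\delta_s=d^{s-1}-d^s$ and $\phi_s=p^{s-1}-p^s$ are all mutually orthogonal, with $\sum\|\delta_s\|^2\le1$ and $\sum\|\phi_s\|^2=1$. We have $W=V-V^T$, where
\[
V=\sum_{s\le s'}\phi_{s'}\delta_s^T,\qquad\|V\|_F\le1 .
\]
The ranges of $V$ and $V^T$ are orthogonal. So the nonzero singular values of $W$ are those of $V$, each taken twice, and it remains to prove $\sigma_{j+1}(V)\le1/j$.

Let $m_s=\sum_{a\le s}(\|\delta_a\|^2+\|\phi_a\|^2)\le2$. Mark $s$ if $(m_{s-1},m_s]$ contains a multiple of $2/j$. At most $j$ indices are marked, and $m_s$ grows by at most $2/j$ over any maximal run of unmarked indices. Let $V'$ collect the terms of $V$ with $s$ and $s'$ in the same run. It is an orthogonal sum over the runs, and each summand has Frobenius norm at most $1/j$ by the inequality of arithmetic and geometric means. Thus $\|V'\|\le1/j$. In $V-V'$, the vector multiplying $\delta_s^T$ is $p^{a-1}$, where $a$ is the first marked index with $a\ge s$; it is zero if there is no such index. Hence $V-V'$ has rank at most $j$.
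\end{proof}

We can now state the lower bound.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge4$, $\Delta\ge0$, $\ell=\ln(1/\varepsilon)\ge10$ and $n\ge5\Phi$, and let $b\in\R^n$ be a unit vector. For every deterministic block method there is a matrix $A\in\R^{n\times n}$ with the following properties.
\begin{enumerate}
\item[(i)] $A$ satisfies \eqref{eq:class} with $\mu=1$, and at most $\Delta$ of its singular values exceed $\kappa$.
\item[(ii)] On the input $(A,b)$, the method makes more than $n/10$ calls, or uses more than $\Phi/128000$ passes, or does not return an $\varepsilon$-solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Define the positive integers
\[
h=\lfloor\ell/10\rfloor,\qquad
\tau=\Big\lfloor\max\Big\{\frac\kappa4,\ \sqrt{\frac{\kappa\Delta}{38h}}\Big\}\Big\rfloor,\qquad
R=\tau h,\qquad D=2R .
\]
Since $\ell/20\le h\le\ell/10$, we have $R\ge\Phi/320$ and $D\le\Phi/9\le n/45$. Also $n\ge200$. If the method is about to exceed either budget in (ii), or never halts after its last call, we stop it and take its output to be $0$. So we may assume that it makes at most $n/10$ calls, uses at most $R/400$ passes, and returns a vector $x$.

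\medskip\noindent\emph{Changes that preserve an answer.}
We answer the calls with $A=I+S$, where $S$ is skew-symmetric and is built during the run. Such a matrix always has $\sigma_n(A)\ge1$.

The \emph{vector of} a product call is its argument $v$, padded with zeros to length $n$ if it is indexed by $\J$. The answer to a pseudoinverse call is certified by two products. For columns, $u=C^\dagger v$ is certified by the value of $Cu$ and by $C^T(v-Cu)=0$. For rows, $u=C^\dagger v$ is certified by $u=C^Tw$ for a suitable $w$ and by $Cu=v$. The vectors of such a call are the padded arguments of these two products.

Adding a multiple of $a\wedge c$ to $S$ preserves the answer to a call in each of two cases:
\begin{equation}\label{eq:hidden}
\text{$a$ and $c$ vanish on its block,}\qquad\text{or}\qquad\text{$a$ and $c$ are orthogonal to its vectors.}
\end{equation}

\medskip\noindent\emph{Construction of the matrix.}
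The run is divided into phases. Phase $t$ has a set $\T_t$ of touched indices and sequences $d_t^0,d_t^1,\dots$ and $p_t^0,p_t^1,\dots$, whose last terms we denote by $\hat d_t$ and $\hat p_t$. We also keep a list of recorded vectors. Start with $S=0$, $\hat d_0=b/\sqrt\tau$ and $\T_0=\emptyset$, and open phase $1$.

To \emph{open phase $t$}, choose mutually orthogonal subspaces $\mathcal D_t$ and $\mathcal P_t$ of dimension at least $n/4$. Their elements must vanish on $\T_{t-1}$, and must be orthogonal to $b$, to all recorded vectors, and to all $d_{t'}^s$ and $p_{t'}^s$ with $t'<t$. Choose $d_t=d_t^0\in\mathcal D_t$ and $p_t=p_t^0\in\mathcal P_t$ by Lemma~\ref{lem:spread}. Set $\T_t=\emptyset$ and add $\tau\,\hat d_{t-1}\wedge d_t$ to $S$.

In phase $t$, a call with block $\J$ is handled by one of three rules.
\begin{enumerate}
\item[(a)] If the call is not small, record its vector, open phase $t+1$, and answer the call.
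\item[(b)] If it is small and $|\T_t\cup\J|>n/200$, open phase $t+1$ and apply rule (c) in that phase.
\item[(c)] Otherwise, suppose it is the $s$th call handled by this rule in phase $t$. Add $\J$ to $\T_t$. Let $d_t^s$ and $p_t^s$ be the projections of $d_t$ and $p_t$ onto $\mathcal D_t[\T_t]$ and $\mathcal P_t[\T_t]$. Add $\tau\,p_t^{s-1}\wedge(d_t^{s-1}-d_t^s)$ to $S$. Then answer the call and record its vectors.
\end{enumerate}
When the method returns $x$, record $x$ and open further phases, with no calls, until there are $D$ phases.

Charge each use of (a) or (b) to the current call and to the calls handled by (c) in the phase just ended. Their blocks have total size more than $n/200$, and no call is charged more than twice. As there are at most $R/400$ passes, these two rules are used fewer than $R$ times. So the method stops in a phase $t\le R$, and
\begin{equation}\label{eq:blind}
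\hat d_t=d_t\perp x\qquad\text{for }R<t\le D .
\end{equation}

The required subspaces exist. Each call contributes at most two recorded vectors and two new terms of the sequences. So the number of linear conditions imposed when a phase is opened is at most
\[
2+4n/10+2D+n/200\le n/2-2 .
\]

No answer is ever invalidated. Consider a change of $S$ made by rule (c) in phase $t$, or made when phase $t+1$ is opened. If an earlier call was handled by (c) in phase $t$, then both factors of the change vanish on its block. Every other call already answered had its vectors recorded before phase $t$ was opened, so both factors are orthogonal to them. In either case \eqref{eq:hidden} applies. Being deterministic, the method therefore performs exactly this run on the final matrix
\begin{equation}\label{eq:S}
A=I+S,\qquad S=\tau\sum_{t=1}^D\big(W_t+\hat d_{t-1}\wedge d_t\big),
\end{equation}
where $W_t$ is the matrix of Lemma~\ref{lem:tri} for phase $t$.

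Let $\mathcal G_t$ be the span of the vectors $p_t^s$ and of the differences $d_t^{s-1}-d_t^s$, and put $g_t=d_t-\hat d_t\in\mathcal G_t$. The spaces $\mathcal G_1,\dots,\mathcal G_D$ and the lines through $\hat d_0,\dots,\hat d_D$ are mutually orthogonal. The matrix $W_t$ maps into $\mathcal G_t$ and vanishes on $\mathcal G_t^\perp$. By Lemma~\ref{lem:spread}, $\|\hat d_t\|^2$ and $\|\hat p_t\|^2$ lie in $[1/2,1]$ for $t\ge1$.

\medskip\noindent\emph{The singular values.}
The matrix $\sum_t\hat d_{t-1}d_t^T$ has norm at most $1$ and rank at most $D$. So Lemma~\ref{lem:tri} and \eqref{eq:S} give
\[
\|S\|\le3\tau,\qquad\sigma_{2D(j+1)+1}(S)\le\tau/j\quad(j\ge1).
\]
It follows that $\sigma_i(S)\le12\tau D/i$ for all $i$. For $i\le4D$ this follows from the first bound. For $i>4D$, use the second with $2D(j+1)<i\le2D(j+2)\le6Dj$. Moreover $\sigma_i(A)^2=1+\sigma_i(S)^2$.

If $\tau\le\kappa/4$, then $\|A\|\le4\tau\le\kappa$, and (i) holds. Otherwise $38\tau^2h/\kappa\le\Delta$. With $a=12\tau D/\kappa$ we then have
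\[
\sum_i\max\Big\{0,\ln\frac{\sigma_i(A)}\kappa\Big\}
\le\frac12\int_0^\infty\ln\Big(1+\frac{a^2}{u^2}\Big)\,du
=\frac{\pi a}2\le\frac{38\tau^2h}\kappa\le\Delta .
\]
Also, $\sigma_i(A)>\kappa$ implies $\sigma_i(S)>3\kappa/4$, and hence $i<4a/3\le\Delta$. This proves (i).

\medskip\noindent\emph{The solution.}
Put $\alpha_t=\hat d_t^Tx_\star$ for $0\le t\le D$, and
\[
w_t=\tau(I+\tau W_t)^{-1}g_t,\qquad\gamma_t=\|w_t\|^2\qquad(1\le t\le D).
\]
By Lemma~\ref{lem:tri}, $g_t=-W_t\hat p_t/\|\hat p_t\|^2$. Since $W_t$ is skew-symmetric, $\|(I+\tau W_t)^{-1}\tau W_t\|\le1$. Therefore $\gamma_t\le\|\hat p_t\|^{-2}\le2$.

Projecting $(I+S)x_\star=b$ onto $\mathcal G_t$ shows that the component of $x_\star$ in $\mathcal G_t$ is $\alpha_{t-1}w_t$. Since $\tau g_t^Tw_t=w_t^T(I+\tau W_t)w_t=\gamma_t$, we get
\[
\tau d_t^Tx_\star=\tau\alpha_t+\gamma_t\alpha_{t-1}.
\]
Now compare the coefficients of $\hat d_t$ in $(I+S)x_\star=b$. With $\alpha_{D+1}=\gamma_{D+1}=0$, this gives
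\begin{align}
(\tau+\gamma_1)\alpha_0+\tau\alpha_1&=\sqrt\tau,\label{eq:first}\\
\alpha_{t-1}&=\alpha_{t+1}+\frac{\beta_t}\tau\,\alpha_t\qquad(1\le t\le D),\label{eq:rec}
\end{align}
where $\beta_t=\|\hat d_t\|^{-2}+\gamma_{t+1}\in[1,4]$.

By \eqref{eq:rec}, each of $\alpha_0,\dots,\alpha_D$ is a positive multiple of $\alpha_D$, and \eqref{eq:first} forces $\alpha_D>0$. The recurrence also gives $\alpha_t\ge\alpha_D$ for even $t$, and
\[
\max\{\alpha_{t-1},\alpha_t\}\le(1+4/\tau)\max\{\alpha_t,\alpha_{t+1}\}.
\]
From \eqref{eq:first} we have $\max\{\alpha_0,\alpha_1\}\ge1/(4\sqrt\tau)$. Hence
\[
\alpha_D\ge\frac{e^{-4D/\tau}}{4\sqrt\tau}=\frac{e^{-8h}}{4\sqrt\tau}.
\]
At least $R/2$ even indices lie in $(R,D]$. Using \eqref{eq:blind} and $\sigma_n(A)\ge1$, we conclude that
\[
\|x-x_\star\|_{A^TA}^2\ge\sum_{R<t\le D}\alpha_t^2\ge\frac{h}{32}e^{-16h}>e^{-20h}\ge\varepsilon^2 .
\]
So $x$ is not an $\varepsilon$-solution, which proves (ii).
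\end{proof}

\begin{remark}
If every call is a full matrix-vector product, then only rule (a) is used, and all $W_t$ vanish. The matrix $A$ then has at most $k=2D$ singular values different from $1$. The proof reduces to the classical argument \cite{NY} that such methods need order $k$ passes.
\end{remark}

\section{Consequences and limitations}\label{sec5}
The TGBGS method makes $O(\kappa\ell+\Delta)$ calls. For large $n$ it therefore respects the limit in Theorem~\ref{thm:lower}, and Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} combine as follows.

\begin{corollary}
There is an absolute constant $C_0$ with the following property. Let $\kappa\ge4$, $\Delta\ge0$, $\ell=\ln(1/\varepsilon)\ge10$ and $n\ge C_0(\kappa\ell+\Delta)$. Consider deterministic block methods that return an $\varepsilon$-solution, within $n/10$ calls, for every problem with $n$ columns satisfying \eqref{eq:class}. The smallest worst-case number of passes of such a method is
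\[
\Theta\big(\kappa\ell+\sqrt{\kappa\ell\Delta}\,\big),
\]
and the TGBGS method attains this order.
\end{corollary}

\begin{remark}
For the Tikhonov problem $\min_x\|b-Ax\|^2+\lambda^2\|x\|^2$, apply Corollary~\ref{cor:upper} to the stacked matrix $(A;\lambda I)$ with
\[
\mu=\lambda,\qquad\kappa=1,\qquad\Delta\ge\tfrac12\ln\det(I+A^TA/\lambda^2).
\]
When $\Phi\le n$, the factor multiplying $\nnz(A)$ in \eqref{eq:flops} is $O(\ell+\sqrt{\ell\Delta})$. For example, let $\sigma_i(A)=i^{-a}$ with $a>1$, and fix $\varepsilon$. As $\lambda$ decreases, this factor is $O(\lambda^{-1/(2a)})$. The CGLS bound, optimized over $k$, is of the larger order $\lambda^{-1/(1+a)}$.
\end{remark}

\begin{remark}
The matrices \eqref{eq:S} are easy for random blocks when $n$ is a large enough multiple of $\Phi^3$. They satisfy $\|A\|\le\Sigma:=4\tau$ and $\|A\|_F^2=n+O(\tau^2D)=O(n)$, so coordinate descent with importance sampling, as in \cite{RT}, applies. From $O(\log n)$ products with Gaussian vectors one obtains, with high probability, estimates $\chi_j\in[\|A_{(j)}\|^2,2\|A_{(j)}\|^2]$. In each iteration select column $j$ independently with probability $\chi_j/(2\Sigma^2)$, and for the selected columns add $2A_{(j)}^T(b-Ax)/(3\chi_j)$ to $x^{(j)}$. Expanding the square shows that the expected value of $\|x-x_\star\|_{A^TA}^2$ is multiplied by at most $1-1/(3\Sigma^2)$. An iteration makes two calls and costs $O(\Sigma^{-2})$ passes in expectation. So $O(\ell+\log n)$ passes suffice on these matrices.
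\end{remark}

The results have several limits. Algorithm~\ref{alg2} needs a lower bound on $\sigma_n(A)$, and the best $q$ depends on a bound for $\Delta$. It stores $O(\kappa\ell+\Delta)$ vectors of length $m+n$, so \eqref{eq:flops} improves on CGLS only when the outliers dominate and products with $A$ are expensive compared with orthogonalization. We have not optimized the constants, studied rounding errors or carried out experiments. The lower bound concerns the access model of Definition~\ref{def:call}. It does not cover methods that are given other data for free, such as the column norms in Algorithm~\ref{alg1}, or methods that use fast matrix multiplication. Whether a deterministic algorithm with unrestricted access to the entries can match the randomized bounds of \cite{DS} for general $A$ is not settled here.

\end{document}
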